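# Approximately Dominating a Sparse Pareto Front with One Enlarged Support: Sharp Bounds for Convex Quadratic and Strongly Convex Analytic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-objective problems whose solutions may have at most $s$ nonzero entries. We ask how large a single set of variables $J$ must be for the convex problem restricted to $J$ to dominate the whole sparse Pareto front, up to a tolerance $\varepsilon$. The dominating points may use all of $J$. The number $m\ge2$ of objectives is fixed, and the objectives are nonnegative and at most one at the origin. For convex quadratics, the worst-case answer as $\varepsilon\to0$ is $\Theta(s\log^{2m-2}(1/\varepsilon))$, with no assumption on dimension or conditioning. For strongly convex objectives with a bounded Hessian on a complex tube, $O(s\log^{m-1}(1/\varepsilon))$ variables suffice, and this order is attained when $s\ge m$. Under strong convexity and Lipschitz gradients alone, a power of $1/\varepsilon$ can be necessary. For the first two classes, we also give an algorithm that finds a set of size $s\cdot\mathrm{polylog}(1/\varepsilon)$ by solving $\mathrm{polylog}(1/\varepsilon)$ weighted-sum problems, some of them mixed-integer. For strongly convex objectives in these classes, hard thresholding can replace the mixed-integer problems, at a cost nearly linear in the condition number.

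**MSC:** 90C26 · 90C29 · 41A46

## 1 Introduction

In multi-objective optimization (MOO), the object to be computed is a whole front of trade-offs. Approximating it is expensive. With $m$ objectives and tolerance $\varepsilon$, the approximate Pareto sets of Papadimitriou and Yannakakis [15] have size polynomial in $1/\varepsilon$, with an exponent that grows with $m$. The same is true if convex combinations of solutions are allowed [10].

Sparsity is a separate source of difficulty. Minimizing even one quadratic over vectors with at most $s$ nonzero entries is NP-hard [14]. One may then settle for stationarity [3], or allow a larger support and match the best $s$-sparse value. For a single objective with condition number $\kappa$, the second route leads to supports of size about $\kappa s$ [2, 18]. There is recent conditional evidence that polynomial-time methods cannot substantially improve this factor [12].

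Lapucci and Mansueto [11] addressed the two difficulties together. They extended $L$-stationarity and iterative hard thresholding to MOO, and proposed the Sparse Front Steepest Descent method (SFSD). They observed that the sparse front breaks into pieces belonging to different supports. SFSD therefore first collects supports heuristically, among $\binom ns$ candidates, and then explores each of them. Its guarantee is stationarity within the collected supports, and it does not exclude that important supports were missed. Later work stresses that weighted sums can miss entire pieces [1].

In this paper, we show that one moderately enlarged support can replace the whole collection. We call a set $J$ of variables *$\varepsilon$-dominating* if every $s$-sparse point is matched in all objectives, up to the tolerance of Definition 1, by a point supported on $J$. Merging the supports of an approximate Pareto set gives such a set of size $s\cdot\mathrm{poly}(1/\varepsilon)$. For fixed $m\ge2$ and normalized objectives, we determine the true worst-case size for two classes, and show that smoothness alone is not enough.

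| Objectives | Sufficient size | Necessary size, for small $\varepsilon$ |
|---|---|---|
| Convex quadratic, any conditioning | $O(s\log^{2m-2}(1/\varepsilon))$ | $\Omega(s\log^{2m-2}(1/\varepsilon))$ |
| Strongly convex and analytic, with fixed constants (Assumption 2) | $O(s\log^{m-1}(1/\varepsilon))$ | $\Omega(s\log^{m-1}(1/\varepsilon))$, for $s\ge m$ and suitable constants |
| Strongly convex with Lipschitz gradients | not studied here | $\Omega(s\,\varepsilon^{-(m-1)/4})$, for $s\ge m$ |

The upper bounds do not depend on $n$, and they cover the Pareto points that no weighted sum finds. The dominating points exceed the budget $s$, and Example 2 shows that this cannot be avoided. For the first two classes, we also construct a dominating support with polylogarithmically many scalarizations, although with a larger exponent in its size. We have not found subpolynomial bounds for these classes in the literature.

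The closest results concern reduced bases, where a few solutions of a parametric problem approximately span all the others because the solution map is analytic [7]. That argument is not available here. The sparse minimizer jumps between supports, and its values need not lie near any small subspace. We use instead the regularity of the *restricted value functions*, together with a fixed-point argument in the tradition of Scarf's lemma [17]. The resulting selection principle is related in spirit to Clarkson's algorithm [6], to sample compression [13] and to volumetric spanners [5].

Section 2 fixes the setting. Section 3 proves the upper and lower bounds. Section 4 presents and analyzes the algorithm, and Section 5 concludes. Two proofs are deferred to the appendices.

## 2 Preliminaries

We consider the problem
$$
\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t.}\quad x\in\Omega=\{x:\|x\|_0\le s\},\tag{1}
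$$
where $m\ge2$ and $1\le s<n$. Vector inequalities are componentwise. A point $x\in\Omega$ is *Pareto optimal* if no $y\in\Omega$ has $F(y)\le F(x)$ and $F(y)\neq F(x)$.

Throughout, each $f_j$ is convex and **normalized**, meaning that $f_j\ge0$ and $f_j(0)\le1$. Any convex function that is bounded below can be normalized by a shift and a scaling. We work under one of the following two assumptions.

**Assumption 1.** Each $f_j$ is quadratic. Equivalently, $f_j(x)=\|A_jx-b_j\|^2$ with $\|b_j\|\le1$ and an arbitrary real matrix $A_j$.

**Assumption 2.** There are $\sigma,L,h>0$ such that each $f_j$ is $\sigma$-strongly convex and extends holomorphically to the tube $\{z\in\mathbb C^n:\|\operatorname{Im}z\|<h\}$, where it satisfies $\|\nabla^2f_j(z)\|\le L$.

**Example 1.** Let $f_1$ be the average logistic loss on samples of norm at most $R$, plus $\frac\sigma2\|x\|^2$ with $0<\sigma\le1$. Let $f_2=\frac12\|x\|^2$. Apart from the ridge term in $f_1$, this is the logistic test problem of [11]. The second derivative of $\log(1+e^{-\zeta})$ is $1/(4\cosh^2(\zeta/2))$, which has modulus at most $1/2$ for $|\operatorname{Im}\zeta|<\pi/2$. Hence Assumption 2 holds with $h=\pi/(2R)$ and $L=1+R^2/2$.

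**Additional notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1$ is a vector of ones. We write $\mathbb R^J$ for the subspace of vectors vanishing outside $J$, and $\Delta$ for the unit simplex of $\mathbb R^m$. We fix $\varepsilon\in(0,1/2]$. Implied constants depend only on $m$, and also on $\sigma,L,h$ under Assumption 2.

**Definition 1.** A set $W\subseteq\mathbb R^n$ is *$\varepsilon$-dominating* if for every $x\in\Omega$ there is $y\in W$ with
$$
F(y)\le F(x)+\varepsilon\,(1+\|F(x)\|_1)\,\mathbf 1 .
$$
An index set $J$ is an *$\varepsilon$-dominating support* if $\mathbb R^J$ is $\varepsilon$-dominating.

**Example 2.** Let $m=2$, $s=1$ and $f_j(x)=\|Ax-e_j\|^2$. Let the columns $a_1,\dots,a_n$ of $A$ be equally spaced unit vectors of $\mathbb R^2$, running from $e_1$ to $e_2$. For $\lambda=a_i/\|a_i\|_1$, the minimum of $\lambda^\top F$ on the $k$-th axis is $1-(\lambda^\top a_k)^2$. Axis $i$ therefore beats every other axis by at least $1/(2(n-1)^2)$, at a point where $\|F\|_1\le4$. If $(n-1)^2<1/(10\varepsilon)$, an $\varepsilon$-dominating subset of $\Omega$ must use all $n$ axes. Thus keeping the budget can require $\Omega(\varepsilon^{-1/2})$ supports, although here any two variables form a dominating support.

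### 2.1 Weighted Sums on Subspaces

For a linear subspace $W$ and $\lambda\in\mathbb R^m_+$, define
$$
v_W(\lambda)=\min_{x\in W}\lambda^\top F(x),\qquad v_J=v_{\mathbb R^J},\qquad v^*(\lambda)=\min_{x\in\Omega}\lambda^\top F(x)=\min_{|S|\le s}v_S(\lambda).
$$
The minima are attained under either assumption. On $\Delta$, all these functions take values in $[0,1]$. Enlarging $W$ can only decrease $v_W$.

Let $N=m+\lceil m/\varepsilon\rceil$, and let $\Lambda$ be the set of $\lambda\in\Delta$ such that all $N\lambda_j$ are positive integers. This grid has $O(\varepsilon^{1-m})$ points.

**Lemma 1.** *If a subspace $W$ satisfies $v_W\le v^*+\varepsilon/4$ on $\Lambda$, then it is $\varepsilon$-dominating.*

*Proof.* Fix $x\in\Omega$ and $\lambda\in\Delta$, and let $N'=N-m$. The integers $\lfloor N'\lambda_j\rfloor+1$ have a sum in $(N-m,N]$. Raising some of them by one gives $\lambda'\in\Lambda$ with $N'\lambda_j\le N\lambda_j'\le N'\lambda_j+2$. Since $F\ge0$,
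$$
N'v_W(\lambda)\le Nv_W(\lambda')\le N'\lambda^\top F(x)+2\|F(x)\|_1+N\varepsilon/4 .
$$
We have $N'\ge2/\varepsilon$ and $N\le2N'$. Hence $v_W(\lambda)<\lambda^\top z$ for all $\lambda\in\Delta$, where $z=F(x)+\varepsilon(1+\|F(x)\|_1)\mathbf 1$.

If $z$ were outside the convex set $F(W)+\mathbb R^m_+$, separation would give $\lambda\in\Delta$ with $\lambda^\top z\le v_W(\lambda)$. So $z$ belongs to that set. ∎

Only convexity of $W$ was used. This is why Pareto points of (1) that minimize no weighted sum are covered as well.

## 3 Dominating Supports

### 3.1 Regularity of the Restricted Value Functions

The function $v^*$ is generally nonsmooth. The functions $v_W$, in contrast, all lie near one low-dimensional space.

**Definition 2.** A *$\delta$-model* is a linear space $V$ of real functions on $\Lambda$, containing the constants, with the following property: for every subspace $W$, there is $g\in V$ with $|v_W-g|\le\delta$ on $\Lambda$.

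**Lemma 2.** *Under Assumption 1, for $\delta\in(0,1/2]$ there is a $\delta$-model of dimension*
$$
O\big(\log^{m-1}(1/\varepsilon)\,\log^{m-1}(1/(\varepsilon\delta))\big).
$$
*It depends only on $m$, $\varepsilon$ and $\delta$.*

*Proof.* Fix $W$. After restricting the $A_j$ to $W$ and factoring out their common kernel, we may assume that $W$ is the whole space and that this kernel is trivial.

Let $\lambda\in\mathbb C^m$ have $\operatorname{Re}\lambda_j>0$ for all $j$. The matrix $\sum_j\lambda_jA_j^\top A_j$ has a positive definite Hermitian part. So there is a unique $x(\lambda)$, holomorphic in $\lambda$, whose residuals $r_j=b_j-A_jx(\lambda)$ satisfy $\sum_j\lambda_jA_j^\top r_j=0$. Multiplying this equation by $\overline{x(\lambda)}^\top$ gives
$$
v(\lambda):=\sum_j\lambda_jb_j^\top r_j=\sum_j\lambda_j\|r_j\|^2 .
$$
The first expression is holomorphic, and the second shows that $v=v_W$ for positive $\lambda$. This identity is the classical positive-real property of passive networks.

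If $|\arg\lambda_j|\le\pi/3$ for all $j$, then $\sum_j|\lambda_j|\|r_j\|^2\le2\operatorname{Re}v(\lambda)$. The Cauchy–Schwarz inequality then gives $|v|^2\le\|\lambda\|_1\cdot2|v|$, that is,
$$
|v(\lambda)|\le2\|\lambda\|_1 .
$$

Put $T=\log N$ and $w(u)=v(e^{u_1},\dots,e^{u_{m-1}},1)$. For $\lambda\in\Lambda$, homogeneity gives $v_W(\lambda)=\lambda_mw(u(\lambda))$, where $u_j(\lambda)=\log(\lambda_j/\lambda_m)\in[-T,T]$. On every polydisc of radius $1$ centered in $[-T,T]^{m-1}$, the function $w$ is holomorphic and bounded by $M=2emN$.

Partition $[-T,T]^{m-1}$ into $\lceil2T\rceil^{m-1}$ cubes of side at most $1$. On each cube, expand $w$ about the center and keep the terms of degree less than $q$ in each variable. By Cauchy's estimates, the error is at most $Mm2^{m-q}$. This is at most $\delta$ for some $q=O(\log(N/\delta))$.

Let $V$ be spanned by the constants and the functions $\lambda_mP(u(\lambda))$, where $P$ is a piecewise polynomial of this form. Then $\dim V\le1+(\lceil2T\rceil q)^{m-1}$. ∎

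**Lemma 3.** *Under Assumption 2, for $\delta\in(0,1/2]$ there is a $\delta$-model of dimension $O(\log^{m-1}(1/\delta))$. It consists of piecewise polynomials determined by $m,\sigma,L,h$ and $\delta$.*

*Proof.* See Appendix A. ∎

### 3.2 Upper Bounds

The next lemma turns the dimension of a model into a number of solutions. It requires no regularity of the target function $b$.

**Lemma 4.** *Let $\Lambda$ be a finite set, let $b\in\mathbb R^\Lambda$, and let $V\subseteq\mathbb R^\Lambda$ be a $D$-dimensional space containing the constants. Suppose that a function $\phi_I\in\mathbb R^\Lambda$ is given for each nonempty $I\subseteq\Lambda$, and that:*

1. *$\phi_{I'}\le\phi_I$ whenever $I\subseteq I'$;*
2. *$\phi_I(\lambda)\le b(\lambda)$ for $\lambda\in I$;*
3. *$|\phi_I-g_I|\le\delta$ on $\Lambda$ for some $g_I\in V$.*

*Then some $I$ with $|I|\le D$ satisfies $\phi_I\le b+2\delta$ on all of $\Lambda$.*

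*Proof.* Call $b$ *generic* if it agrees with no element of $V$ at $D+1$ points. The nongeneric vectors lie in a finite union of proper subspaces, so $b$ is a limit of generic vectors $b'\ge b$. Property 2 remains true for these. Since there are finitely many sets $I$, it suffices to treat generic $b$.

For a probability vector $p$ on $\Lambda$, let $I_t(p)=\{\lambda:p_\lambda>t\}$. Define the normalized Lovász extension
$$
g_p=\frac1{\|p\|_\infty}\int_0^{\|p\|_\infty}g_{I_t(p)}\,dt\ \in V .
$$
It is continuous in $p$, because $I_t(p)=I_t(p')$ outside a set of values $t$ of measure at most $\|p-p'\|_1$.

Let $\Pi$ be the Euclidean projection onto the probability vectors. By Brouwer's theorem, the map $p\mapsto\Pi(p+g_p-b)$ has a fixed point $p$. The projection inequality gives $(g_p-b)^\top(p'-p)\le0$ for every probability vector $p'$. Hence $g_p-b$ attains its maximum $c$ at every point of $I=\{\lambda:p_\lambda>0\}$.

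The function $g_p-c$ lies in $V$ and agrees with $b$ on $I$. By genericity, $|I|\le D$.

Let $\lambda^\circ$ maximize $p_\lambda$. It belongs to every set $I_t(p)$ in the integral, so Properties 2 and 3 give $g_p(\lambda^\circ)\le b(\lambda^\circ)+\delta$. Since $\lambda^\circ\in I$, we obtain $c\le\delta$.

Finally, $I_t(p)\subseteq I$, so $\phi_I\le g_{I_t(p)}+\delta$ by Properties 1 and 3. Averaging over $t$ gives $\phi_I\le g_p+\delta\le b+2\delta$. ∎

We can now prove the main upper bound.

**Proposition 1.** *There are at most $D$ Pareto optimal points of (1) whose linear span is $\varepsilon$-dominating, where*

- *$D=O(\log^{2m-2}(1/\varepsilon))$ under Assumption 1;*
- *$D=O(\log^{m-1}(1/\varepsilon))$ under Assumption 2.*

*The union of their supports is an $\varepsilon$-dominating support of size at most $sD$.*

*Proof.* Take an $(\varepsilon/8)$-model from Lemma 2 or Lemma 3, and let $D$ be its dimension. For each $\lambda\in\Lambda$, choose a minimizer $x^\lambda$ of $\lambda^\top F$ over $\Omega$. It is Pareto optimal because $\lambda>0$.

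Let $W(I)=\operatorname{span}\{x^\lambda:\lambda\in I\}$. The functions $\phi_I=v_{W(I)}$ and $b=v^*$ satisfy the hypotheses of Lemma 4 with $\delta=\varepsilon/8$. Hence $v_{W(I)}\le v^*+\varepsilon/4$ on $\Lambda$ for some $I$ with $|I|\le D$, and Lemma 1 applies. ∎

**Remark 1.** The statement about the span uses nothing about $\Omega$ except that the weighted sums attain their minima on it. It therefore also holds for any nonempty compact feasible set, such as a finite set of integer points.

One ranking of the variables can serve all budgets and all trade-offs at once.

**Corollary 1.** *Under Assumption 1 or 2, and with $D$ as in Proposition 1, the variables can be ordered so that, for every $s$, the first $\min\{n,4sD\}$ of them form an $\varepsilon$-dominating support.*

*Proof.* List dominating supports for the budgets $1,2,4,\dots$ in this order, omitting repetitions and taking all variables once the budget reaches $n$. The supports up to the first budget $2^k\ge s$ contain fewer than $4sD$ variables in total. ∎

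### 3.3 Lower Bounds

Both exponents in Proposition 1 are optimal. We begin with quadratics.

**Proposition 2.** *For each $m\ge2$ there are $c,\varepsilon_0>0$ with the following property. For all $s\ge1$ and $\varepsilon\le\varepsilon_0$, there is an instance satisfying Assumption 1 in which every $\varepsilon$-dominating support has at least $c\,s\log^{2m-2}(1/\varepsilon)$ elements.*

*Proof.* Let $d=m-1$ and $\alpha=1/(4d)$. For $t\in(0,\infty)^d$, write $|t|=\sum_jt_j$. We use Dirichlet's integral
$$
\int_{(0,\infty)^d}\frac{\prod_jt_j^{z_j-1}}{(1+|t|)^{\beta}}\,dt=\frac{\Gamma(\beta-\sum_jz_j)\prod_j\Gamma(z_j)}{\Gamma(\beta)},\tag{2}
$$
which is valid when $\operatorname{Re}z_j>0$ and $\sum_j\operatorname{Re}z_j<\beta$. In particular, for a suitable $c_0>0$,
$$
d\nu=c_0\prod_jt_j^{\alpha-1}\,(1+|t|)^{-1/2}\,dt
$$
is a probability measure.

*Step 1: an auxiliary problem.* Let $\mathcal H$ be the space of real functions $y$ with $\|y\|_{\mathcal H}^2=\int(1+|t|)y^2\,d\nu<\infty$. Define $E=(E_1,\dots,E_m)$ on $\mathcal H$ by
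$$
E_j(y)=\int t_jy^2\,d\nu\quad(j\le d),\qquad E_m(y)=\int(1-y)^2\,d\nu .
$$
Let $T\ge4$ be a parameter. For $u\in[0,T]^d$, put
$$
w_u=(e^{u_1},\dots,e^{u_d},1),\qquad y_u(t)=\Big(1+\sum_je^{u_j}t_j\Big)^{-1}.
$$
Then $\|y_u\|_{\mathcal H}\le1$, and completing the square gives
$$
w_u^\top E(y)\ge w_u^\top E(y_u)+\|y-y_u\|_{\mathcal H}^2 .\tag{3}
$$
Taking $y=0$ shows that $\|E(y_u)\|_1\le1$.

For $\xi\in[0,T]^d$, consider the functional
$$
\ell_\xi(y)=\int y\,(1+|t|)^{1/2}\prod_jt_j^{\,i\xi_j}\,d\nu .
$$
By Cauchy–Schwarz, $|\ell_\xi(y)|\le\|y\|_{\mathcal H}$. Rescaling the variables in (2), with $\beta=1$, gives
$$
\ell_\xi(y_u)=\gamma(\xi)\,e^{-\alpha\|u\|_1}e^{-i\xi^\top u},\qquad
\gamma(\xi)=c_0\,\Gamma\Big(\tfrac34-i\sum_j\xi_j\Big)\prod_j\Gamma(\alpha+i\xi_j).
$$
The Gamma function has no zeros. By Stirling's formula, there is thus $C=C(m)>0$ such that
$$
|\gamma(\xi)|\,e^{-\alpha\|u\|_1}\ge e^{-CT}\qquad\text{for }\xi,u\in[0,T]^d .
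$$
We now fix $T=\log(1/(16m\varepsilon))/(2C+1)$, which is at least $4$ for small $\varepsilon$.

*Step 2: the instance.* Let $q=\lfloor T^2/(2\pi)\rfloor$ and $P=q^d$. For $k\in\{0,\dots,q-1\}^d$, set $u^k=Tk/q$ and $\xi^k=2\pi k/T$. Both lie in $[0,T]^d$.

Take $n=sP$, and split $x$ into blocks $x^k\in\mathbb R^s$ with means $\bar x^k$. Define
$$
Y(x)=\sum_k\bar x^ky_{u^k},\qquad R(x)=\sum_k\|x^k-\bar x^k\mathbf 1\|^2,\qquad f_j(x)=E_j(Y(x))+P\,R(x).
$$
These are normalized convex quadratics. The point whose $k$-th block is $\mathbf 1$ and whose other blocks vanish is feasible, and its objective vector is $E(y_{u^k})$.

*Step 3: domination forces approximation.* Let $J$ be an $\varepsilon$-dominating support. Let $\mathcal B$ be the set of blocks entirely contained in $J$, and let $U=\operatorname{span}\{y_{u^l}:l\in\mathcal B\}$.

For each $k$, there is $z\in\mathbb R^J$ with $F(z)\le E(y_{u^k})+2\varepsilon\mathbf 1$. Multiplying by $w_{u^k}$ and using (3), we get
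$$
\|Y(z)-y_{u^k}\|_{\mathcal H}^2+P\,R(z)\le2m\varepsilon e^T .
$$
If $l\notin\mathcal B$, then $z^l$ has a zero entry, so $|\bar z^l|\le\|z^l-\bar z^l\mathbf 1\|$. Thus $Y(z)$ is within $\sqrt{P\,R(z)}$ of $U$. Consequently, some $\hat y_k\in U$ satisfies
$$
\|\hat y_k-y_{u^k}\|_{\mathcal H}\le2\sqrt{m\varepsilon e^T}=\tfrac12e^{-CT}.
$$

*Step 4: a rank bound.* Consider the $P\times P$ matrix with entries
$$
\frac{\ell_{\xi^l}(\hat y_k)}{\gamma(\xi^l)\,e^{-\alpha\|u^k\|_1}} .
$$
Its rank is at most $|\mathcal B|$. Each entry is within $1/2$ of the corresponding entry of the Fourier matrix $(e^{-2\pi i\,l^\top k/q})_{l,k}$, all of whose singular values equal $\sqrt P$. The Eckart–Young theorem gives $(P-|\mathcal B|)P\le P^2/4$. Hence $|J|\ge s|\mathcal B|\ge\frac34sq^{d}$, and $q$ is of order $\log^2(1/\varepsilon)$. ∎

The next result gives sharpness under Assumption 2. It also shows that the hypotheses of [11], namely Lipschitz gradients and bounded level sets, do not suffice for a polylogarithmic bound, even with strong convexity.

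**Proposition 3.** *For each $m\ge2$ there are $c,\varepsilon_0>0$ such that the following hold for all $s\ge m$ and $\varepsilon\le\varepsilon_0$.*

1. *There is an instance satisfying Assumption 2, with $\sigma=1/4$ and $L=h=1$, in which every $\varepsilon$-dominating support has at least $c\,s\log^{m-1}(1/\varepsilon)$ elements.*
2. *There is an instance with normalized, $C^\infty$, $\frac14$-strongly convex objectives and $1$-Lipschitz gradients, in which every $\varepsilon$-dominating support has at least $c\,s\,\varepsilon^{-(m-1)/4}$ elements.*

*Proof.* See Appendix B. ∎

## 4 An Algorithmic Approach for Dominating Supports

The proof of Proposition 1 uses a fixed point and a sparse minimizer for every weight in $\Lambda$. We now construct a somewhat larger support while solving problems at only a few weights.

### 4.1 Single Support Construction

The method has two ingredients. The first enlarges a support for one given weight.

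**Definition 3.** An *oracle with ratio* $\rho\in(0,1]$ receives $J$ and $\lambda\in\Lambda$. It returns a set $S$ with $|S|\le s$ such that
$$
v_J(\lambda)-v_{J\cup S}(\lambda)\ge\rho\,\big(v_J(\lambda)-v_{J\cup S'}(\lambda)\big)\qquad\text{whenever }|S'|\le s .
$$

The ratio $\rho=1$ is obtained by minimizing $\lambda^\top F$ with at most $s$ nonzero entries outside $J$, which is a mixed-integer problem. A cheaper oracle comes from a standard argument for greedy selection [9, 18].

**Lemma 5.** *Let each $f_j$ be $\sigma_j$-strongly convex with an $L_j$-Lipschitz gradient, and let $\kappa=\max_jL_j/\sigma_j$. Let $g$ be the gradient of $\lambda^\top F$ at its minimizer over $\mathbb R^J$. Returning the indices $S$ of the $s$ largest values $|g_i|$ is an oracle with ratio $1/\kappa$.*

*Proof.* Put $L_\lambda=\sum_j\lambda_jL_j$ and $\sigma_\lambda=\sum_j\lambda_j\sigma_j$, so that $L_\lambda\le\kappa\sigma_\lambda$. A gradient step on $S$ gains at least $\|g_S\|^2/(2L_\lambda)$. Since $g_J=0$, strong convexity bounds the gain from any $S'$ with $|S'|\le s$ by $\|g_{S'}\|^2/(2\sigma_\lambda)\le\|g_S\|^2/(2\sigma_\lambda)$. ∎

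The second ingredient chooses the weights. Let $V$ be a model of dimension $D$, and let $a$ be a positive function on $\Lambda$. A set $\Lambda'\subseteq\Lambda$ of $D$ points is *$a$-norming* if
$$
\max_\Lambda\frac{|g|}a\le2D\max_{\Lambda'}\frac{|g|}a\qquad\text{for all }g\in V.\tag{4}
$$

Such a set is easy to compute. Any finite set spanning $\mathbb R^D$ contains $D$ vectors that express all the others with coefficients in $[-2,2]$, and they can be found with $O(D^2\log D)$ linear optimizations over the set [4]. We apply this to the vectors $\psi(\lambda)/a(\lambda)$, where $\psi(\lambda)$ lists the values at $\lambda$ of a basis of $V$.

Fix a norming set $\Lambda_0$ for the constant function $1$. By (4), each function on $\Lambda_0$ has a unique interpolant in $V$.

> **Algorithm 1: Single Support Construction (SSC)**
>
> **Input:** $\varepsilon$, an oracle with ratio $\rho$, and a $\delta$-model $V$ of dimension $D$.
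>
> 1. Set $\theta=13D/\rho$, $\eta=\varepsilon/(8\theta)$ and $J=\emptyset$.
> 2. Perform $\lceil(1+\theta)\log(8/\varepsilon)\rceil$ stages. In each stage, set $J_0=J$ and repeat the following pass:
>    - (a) Write $a=\eta+v_{J_0}-v_J$. Evaluate $a$ on $\Lambda_0$, and let $\tilde a\in V$ be its interpolant.
>    - (b) Compute an $\tilde a$-norming set $\Lambda'$.
>    - (c) For each $\lambda\in\Lambda'$, call the oracle at $(J,\lambda)$ to obtain $S_\lambda$.
>    - (d) If $v_J(\lambda)-v_{J\cup S_\lambda}(\lambda)\ge a(\lambda)$ for some $\lambda\in\Lambda'$, choose one such $\lambda$ and set $J=J\cup S_\lambda$. Otherwise, end the stage.
> 3. Return $J$.

The function $a$ records the progress made during the current stage. Dividing by it directs the oracle toward the trade-offs that have improved least.

#### 4.1.1 Convergence Analysis

We assume that $\delta\le\eta^3/4$. Note that $\eta\le1/(208D)$.

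**Lemma 6.** *In every pass, $\tilde a$ is positive and*
$$
\max_\Lambda\frac{|g|}a\le6D\max_{\Lambda'}\frac{|g|}a\qquad\text{for all }g\in V.\tag{5}
$$
*Each stage has at most $K=\lceil27D\log(1/\eta)\rceil$ passes.*

*Proof.* The function $a\ge\eta$ is within $2\delta$ of some $a^*\in V$. Applying (4) on $\Lambda_0$ to $\tilde a-a^*$ gives
$$
|\tilde a-a|\le4D\delta+2\delta\le\eta/2 .
$$
Thus $a/2\le\tilde a\le3a/2$, and (5) follows from (4) for $\tilde a$.

To count the passes, we use the determinant potential familiar from linear bandits [16]. Suppose that a stage makes $K$ enlargements $J_0\subset J_1\subset\dots\subset J_K$, at weights $\lambda^1,\dots,\lambda^K$. Let $G_l=v_{J_{l-1}}-v_{J_l}$, which takes values in $[0,1]$. Step (d) gives
$$
G_l(\lambda^l)\ge a_l:=\eta+\sum_{i<l}G_i(\lambda^l).
$$

Choose $g_l\in V$ within $2\delta$ of $G_l$, and let $c_l\in[-2,2]^D$ list its values on $\Lambda_0$. By interpolation, there are vectors $\psi_l$ with $g_i(\lambda^l)=\psi_l^\top c_i$ for all $i$. By (4), they can be taken with $\|\psi_l\|\le\|\psi_l\|_1\le2D$. Define
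$$
Z_l=\beta I+\sum_{i<l}c_ic_i^\top,\qquad\beta=\frac{\eta^2}{16D^2}.
$$
Since $K\le\eta^{-2}$, we have $2\delta K\le\eta/2$. Therefore
$$
(\psi_l^\top Z_l\psi_l)^{1/2}\le\frac\eta2+\sum_{i<l}|g_i(\lambda^l)|\le a_l,\qquad\psi_l^\top c_l\ge a_l-2\delta\ge\frac{a_l}2 .
$$
By Cauchy–Schwarz, $c_l^\top Z_l^{-1}c_l\ge1/4$, and so $\det Z_{l+1}\ge\frac54\det Z_l$.

On the other hand, $\operatorname{tr}Z_{K+1}\le D(\beta+4K)$. The arithmetic–geometric mean inequality gives
$$
(5/4)^K\le(1+64KD^2/\eta^2)^D\le\eta^{-6D}.
$$
This is impossible, because $27\log(5/4)>6$. A stage thus has at most $K-1$ enlargements, followed by one final pass. ∎

**Proposition 4.** *Let Assumption 1 or 2 hold, and let $\delta\le\eta^3/4$. Then SSC returns an $\varepsilon$-dominating support of size at most $sM$, where*
$$
M=O\Big(\frac{D^2}{\rho}\,\log\frac1\varepsilon\,\log\frac D{\rho\varepsilon}\Big).
$$
*It makes at most $DM$ oracle calls and solves at most $5DM$ convex weighted-sum problems. Given a basis of $V$, the remaining work is $M|\Lambda|\,\mathrm{poly}(D)$ arithmetic operations.*

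*Proof.* Let $M$ be $K$ times the number of stages. The counts follow from Lemma 6, since $a$ is evaluated only on $\Lambda_0$ and $\Lambda'$.

Consider the last pass of a stage. Fix $S'$ with $|S'|\le s$, and put $G=v_J-v_{J\cup S'}$. The test in step (d) fails, so $0\le G\le a/\rho$ on $\Lambda'$.

Choose $g\in V$ within $2\delta$ of $G$. Then $|g|\le2a/\rho$ on $\Lambda'$. By (5), we have $|g|\le12Da/\rho$ on all of $\Lambda$, and hence $G\le\theta a$ on $\Lambda$.

This holds for every $S'$, and $v_{J\cup S'}\le v_{S'}$. The deficit $e_J=v_J-v^*$ therefore satisfies
$$
e_J\le\theta a=\theta(\eta+e_{J_0}-e_J)\qquad\text{on }\Lambda .
$$
Equivalently,
$$
e_J-\theta\eta\le\frac\theta{1+\theta}\,(e_{J_0}-\theta\eta).
$$
Initially, $e_\emptyset\le1$. After the last stage, we thus have $e_J\le\theta\eta+\varepsilon/8=\varepsilon/4$, and Lemma 1 applies. ∎

**Corollary 2.** *For fixed $m$, SSC finds an $\varepsilon$-dominating support within the following bounds.*

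| Setting | Size of $J$ | Oracle calls and convex problems |
|---|---|---|
| Assumption 1, exact oracle | $O(s\log^{4m-2}(1/\varepsilon))$ | $O(\log^{6m-4}(1/\varepsilon))$ |
| Assumption 1, Hessians positive definite with condition number at most $\kappa$, thresholding oracle | $O(\kappa s\log^{4m-2}(\kappa/\varepsilon))$ | $O(\kappa\log^{6m-4}(\kappa/\varepsilon))$ |
| Assumption 2, either oracle | $O(s\log^{2m}(1/\varepsilon))$ | $O(\log^{3m-1}(1/\varepsilon))$ |

*In the second setting, given a basis of the model, the total number of arithmetic operations is polynomial in the size of the data, $\kappa$ and $1/\varepsilon$.*

*Proof.* Take $\delta=c(\rho\varepsilon)^4$, with a small constant $c>0$. By Lemmas 2 and 3, $D$ is polylogarithmic in $1/\delta$, so $\delta^{1/4}D^3$ is bounded. Hence $\delta\le\eta^3/4$ when $c$ is small enough.

We get $D=O(\log^{2m-2}(1/(\rho\varepsilon)))$ under Assumption 1, and $D=O(\log^{m-1}(1/(\rho\varepsilon)))$ under Assumption 2. The bounds now follow from Proposition 4 and Lemma 5. For quadratics, each convex problem is a linear system. ∎

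## 5 Conclusions

We considered cardinality-constrained MOO with a fixed number of normalized convex objectives. For quadratics, and for strongly convex objectives satisfying Assumption 2, the entire fragmented front is $\varepsilon$-dominated by the front of one convex problem on $s\cdot\mathrm{polylog}(1/\varepsilon)$ variables. We determined the optimal exponent for both classes. A support of this polylogarithmic form can be found with polylogarithmically many scalarizations, so the variables can be selected once, before any trade-off is chosen.

The guarantee relaxes the cardinality budget, and the constants deteriorate with $m$. Our analysis is theoretical, and we have not tested SSC numerically. It remains open whether the optimal size in Proposition 1 can be reached with polylogarithmically many oracle calls. It is also open which additional constraints preserve a polylogarithmic bound.

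## Appendix A: Proof of Lemma 3

*Proof.* Identify $W$ with a Euclidean space through an orthonormal basis. The restricted objectives satisfy the same assumptions. Fix $\lambda^0\in\Delta$, and let $x^0$ minimize $(\lambda^0)^\top F$ on $W$.

Normalization and strong convexity give $\|x^0\|^2\le2/\sigma$. Nonnegativity and the Hessian bound give $\|\nabla f_j(0)\|^2\le2L$. Hence, on the complex ball $\|z-x^0\|<h$, both $|f_j|$ and $\|\nabla f_j\|$ are bounded by a constant $G=G(\sigma,L,h)$. On the same ball, the Schwarz lemma gives
$$
\|\nabla^2f_j(z)-\nabla^2f_j(x^0)\|\le2L\|z-x^0\|/h .
$$

Let $H=\sum_j\lambda_j^0\nabla^2f_j(x^0)$, so that $H\succeq\sigma I$. Put
$$
r=\frac{\sigma h}{8L},\qquad r'=\min\Big\{\frac\sigma{4L},\frac{\sigma r}{2G}\Big\}.
$$
For complex $\lambda$ with $\|\lambda-\lambda^0\|_1<r'$, consider the map
$$
\Phi_\lambda(z)=z-H^{-1}\sum_j\lambda_j\nabla f_j(z).
$$
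On the ball $\|z-x^0\|\le r$, its derivative has norm at most $(2Lr/h+r'L)/\sigma\le1/2$. Moreover, $\|\Phi_\lambda(x^0)-x^0\|\le r'G/\sigma\le r/2$. So $\Phi_\lambda$ is a contraction of this ball into itself.

Its iterates from $x^0$ converge, uniformly in $\lambda$, to a fixed point $z(\lambda)$. This point is therefore holomorphic in $\lambda$, and real for real $\lambda$. For $\lambda\in\Delta$, it is a stationary point of the convex function $\lambda^\top F$, and hence its minimizer. Thus $\lambda^\top F(z(\lambda))$ is a holomorphic extension of $v_W$ to $\|\lambda-\lambda^0\|_1<r'$, bounded by $2G$.

Parametrize $\Delta$ by its first $m-1$ coordinates. In these coordinates, the extension is defined on the polydisc of radius $r'/(2m)$ about $\lambda^0$. Cover $\Delta$ by $O(1)$ polydiscs of half this radius, centered in $\Delta$, and assign each grid point to one of them. As in Lemma 2, Taylor polynomials of degree $O(\log(1/\delta))$ give error at most $\delta$. The covering and the degree do not depend on $W$. ∎

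## Appendix B: Proof of Proposition 3

*Proof.* Let $d=m-1$ and $p=s-d$, so that $p\ge s/m$. For an integer $q\ge2$, consider the nodes $\xi^k=k/(qd)$ with $k\in\{0,\dots,q-1\}^d$. Suppose that we have a number $\tau>0$ and functions $H_k:\mathbb R^d\to\mathbb R$ satisfying
$$
H_k(\xi^k)=\tau,\qquad H_l(\xi^k)=0\ \ (l\ne k),\qquad\sum_k\big(|H_k|+\|\nabla H_k\|+\|\nabla^2H_k\|\big)\le\frac1{10}.\tag{6}
$$

The variables are $x\in\mathbb R^d$ and blocks $y^k\in\mathbb R^p$. Let $e_1,\dots,e_d$ be the coordinate vectors of $\mathbb R^d$, and let $e_m=0$. Define
$$
f_j(x,y)=\frac14\Big(1+\|x-e_j\|^2+\|y\|^2-2\sum_kH_k(x)\sin\frac{\mathbf 1^\top y^k}{\sqrt p}\Big).
$$
These functions are normalized, since the last two terms add up to at least $-\sum_kH_k(x)^2\ge-1$.

By (6), $\|\nabla^2f_j-\frac12I\|\le\frac1{10}\cosh1<\frac14$. If the $H_k$ are entire and the bound in (6) holds for $\|\operatorname{Im}x\|<1$, the same estimate holds on the tube of height $1$.

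Fix $k$, and let $\lambda\in\Delta$ have $\xi^k$ as its first $d$ coordinates. Up to an additive constant, $4\lambda^\top F$ equals
$$
\Psi(x,y)=\|x-\xi^k\|^2+\|y\|^2-2\sum_lH_l(x)\sin\frac{\mathbf 1^\top y^l}{\sqrt p}.
$$
Consider the feasible point with $x=\xi^k$, $y^k=\tau\mathbf 1/\sqrt p$ and all other blocks zero. At this point, $\|F\|_1\le m$ and $\Psi=\tau^2-2\tau\sin\tau\le-0.9\,\tau^2$.

Suppose that $J$ contains at most half of block $k$. On $\mathbb R^J$, we then have $|\mathbf 1^\top y^k|/\sqrt p\le\|y^k\|/\sqrt2$. Put $r=\|x-\xi^k\|$. By (6), the map $(H_l)_l$ is $\frac12$-Lipschitz. Minimizing over each block separately gives
$$
\Psi\ge r^2-\tfrac12H_k(x)^2-\sum_{l\ne k}H_l(x)^2\ge r^2-\tfrac12\big(\tau+\tfrac r2\big)^2-\tfrac{r^2}4\ge-0.6\,\tau^2 .
$$
Thus $v_J(\lambda)$ exceeds the value of the feasible point by at least $3\tau^2/40$.

If $\tau^2\ge14(m+1)\varepsilon$, this gap exceeds the tolerance of Definition 1. Every $\varepsilon$-dominating support then contains more than half of each block, so $|J|\ge pq^d/2$. It remains to choose the $H_k$. Below, $C$ and $c'$ depend only on $m$, and $\varepsilon$ is small.

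For Point 1, take
$$
H_k(x)=\tau\prod_{j=1}^d\chi(dx_j-k_j/q),\qquad\chi(t)=\frac1q\sum_{l=0}^{q-1}\cos(2\pi lt).
$$
The interpolation conditions in (6) hold. For $\|\operatorname{Im}x\|<1$, the sum in (6) is at most $\tau e^{Cq}$. We may therefore take $\tau=e^{-Cq}/10$ and $q=\lfloor c'\log(1/\varepsilon)\rfloor$.

For Point 2, take $H_k(x)=\tau B(qd(x-\xi^k))$, where $B$ is a $C^\infty$ function with $B(0)=1$, supported in the open ball of radius $1/2$. The supports of the $H_k$ are disjoint, so the sum in (6) is at most $C\tau q^2$. We may therefore take $\tau=1/(10Cq^2)$ and $q=\lfloor c'\varepsilon^{-1/4}\rfloor$. ∎
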